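# Stability of the Pickands representation and its consequences for tests of multivariate extreme-value dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Common tests of extreme-value dependence measure how far a copula is from being max-stable, not how far it is from an extreme-value copula. We relate the two quantities in the supremum norm. Suppose that a $d$-dimensional copula satisfies the max-stability identity up to an error $\delta$ for all exponents in $[1,2]$. We prove that it lies within $K\sqrt{\delta\log(2d/\delta)}$ of an extreme-value copula, where $K$ is an absolute constant and no smoothness is assumed. Conversely, the distance can be as large as $c\min\{1,\sqrt{\delta\log d}\}$. The worst-case distance therefore vanishes if and only if $\delta\log d\to0$, and its order is determined whenever $d$ exceeds a fixed power of $1/\delta$. For $d=2$ the exact order is $\sqrt\delta$. As a consequence, in fixed dimension a supremum test of max-stability has separation rate $n^{-1/4}$ up to a logarithmic factor, although $n^{-1/2}$ is attainable. For $d=2$ and bounded weight functions that decay at the origin, the minimum distance statistic of [Berghaus et al., 2013] keeps its null limit along certain alternatives whose distance from the null hypothesis may have any order $o(n^{-1/5})$.

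**Keywords:** Extreme-value copula, max-stability, Pickands dependence function, stability of characterizations, minimum distance test

**AMS subject classifications:** 60G70, 62G32, 62G10, 62H05

## 1. Introduction

Let $\boldsymbol X=(X_1,\dots,X_d)$ be a random vector with continuous margins and copula $C$. If its components are block maxima, the standard model for $C$ is the class $\mathcal E_d$ of extreme-value copulas. This class has two classical descriptions. First, a copula belongs to $\mathcal E_d$ precisely when it is max-stable:

$$C(u_1^{1/r},\dots,u_d^{1/r})^r=C(\boldsymbol u)\qquad\text{for all }\boldsymbol u\in[0,1]^d,\ r>0. \tag{1.1}$$

Second, it belongs to $\mathcal E_d$ precisely when it equals

$$C_A(\boldsymbol u)=\exp\Big\{\Big(\sum_{j}\log u_j\Big)A\Big(\frac{\log u_2}{\sum_j\log u_j},\dots,\frac{\log u_d}{\sum_j\log u_j}\Big)\Big\} \tag{1.2}$$

for some function $A$ on the unit simplex $\Delta_{d-1}$, which is then called a Pickands dependence function (see [Pickands, 1981]).

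Every positive function $A$ yields a solution $C_A$ of (1.1), but few of these solutions are copulas. The function $A$ must have a spectral measure, and for $d\ge3$ this demands more than convexity and the usual bounds (see [Beirlant et al., 2004], [Molchanov, 2008] and [Ressel, 2013]). Both descriptions thus rest on a rigidity property: once $C_A$ is a distribution function, a spectral measure exists automatically (see [de Haan and Resnick, 1977] and [de Haan, 1978]).

Tests for extreme-value dependence make essential use of this property. Kojadinovic et al. [Kojadinovic et al., 2011] check (1.1) for the empirical copula. In [Kojadinovic and Yan, 2010] and [Bücher et al., 2011] the empirical copula is compared with $C_A$ for an estimate $A$ that need not be a Pickands dependence function. Berghaus et al. [Berghaus et al., 2013] take the latter approach in arbitrary dimension. They minimize an $L^2$-distance over functions $A$ without shape constraints, show that the minimum vanishes only for extreme-value copulas, and read its value as a distance to $\mathcal E_d$. They also observe that the minimizer may fail to be a Pickands dependence function. Shape constraints are imposed for estimation in [Fils-Villetard et al., 2008] and [Gudendorf and Segers, 2012], and for a bivariate test in [Cormier et al., 2014]. A survey is given in [Bücher and Kojadinovic, 2014].

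Data can only indicate that (1.1) holds approximately. One therefore needs to know whether an almost max-stable copula is close to an extreme-value copula, and how the answer depends on $d$. The classical proofs do not settle this. They recover the spectral measure from events of vanishing probability, about which an approximate identity says nothing. Stability of characterizations is an established subject (see [Rachev, 1991], and [Baxter and Rachev, 1991] for the bivariate Marshall–Olkin law), and distances between two given max-stable laws are bounded in [Hashorva, 2025]. We are not aware of an earlier quantitative answer to the present question, even for $d=2$.

This paper gives such an answer. For an error $\delta$ in (1.1), the largest possible distance to $\mathcal E_d$ lies between constant multiples of $\min\{1,\sqrt{\delta\log d}\}$ and $\sqrt{\delta\log(2d/\delta)}$. So the rigidity property survives in dimensions that are almost exponential in $1/\delta$, and it fails beyond them. At the same time, a square root is lost already in dimension two. This loss produces alternatives, much further than $n^{-1/2}$ from $\mathcal E_2$, to which the statistics of [Kojadinovic et al., 2011] and [Berghaus et al., 2013] are asymptotically insensitive.

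Section 2 introduces the two measures of deviation. Section 3 states the upper and lower bounds, and Section 4 derives their consequences for tests. The longer proofs are collected in Section 5.

## 2. Two measures of deviation from an extreme-value copula

We write $\|\cdot\|$ for the supremum norm, $\Pi$ for the independence copula, and $\vee$, $\wedge$ for componentwise maxima and minima. The letters $K$ and $c$ denote positive absolute constants that may change from line to line. For a function $C:[0,1]^d\to[0,1]$ define

$$\operatorname{dist}(C)=\inf_{C'\in\mathcal E_d}\|C-C'\|,\qquad \operatorname{def}(C)=\sup_{1\le r\le2}\ \sup_{\boldsymbol u}\big|C(\boldsymbol u^{1/r})^r-C(\boldsymbol u)\big|.$$

We call $\operatorname{def}(C)$ the *defect* of $C$. With respect to $\|\cdot\|$, the functionals $\operatorname{dist}$ and $\operatorname{def}$ are Lipschitz with constants $1$ and $3$. In particular, $\operatorname{def}(C)\le3\operatorname{dist}(C)$.

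Since only the copula matters, let $\boldsymbol X$ have unit Fréchet margins. For $x,z\in[0,\infty)^d$ put $\langle x,z\rangle=\max_j x_jz_j$ and

$$F(x)=C(e^{-x_1},\dots,e^{-x_d})=\mathbb P(\langle x,\boldsymbol X\rangle\le1). \tag{2.1}$$

The spectral representation states that $C\in\mathcal E_d$ if and only if $F=e^{-\ell_H}$ with

$$\ell_H(x)=\int_\Sigma\langle x,z\rangle\,H(dz),\qquad \Sigma=\{z\ge0:\|z\|=1\}, \tag{2.2}$$

for a finite measure $H$ such that $\ell_H(e_j)=1$ for all unit vectors $e_j$. For $d=2$, the Pickands dependence functions are exactly the convex functions with $t\vee(1-t)\le A(t)\le1$.

For an arbitrary copula we set

$$\ell(x)=\inf\{s>0:F(x/s)\ge e^{-1}\},\qquad \vartheta=\ell(1,\dots,1). \tag{2.3}$$

The function $\ell$ is nondecreasing and homogeneous of degree one, and $\ell(e_j)=1$. The Fréchet–Hoeffding bounds give $\|x\|\le\ell(x)\le2\sum_jx_j$, so $1\le\vartheta\le2d$. If $C\in\mathcal E_d$, then $\vartheta$ is the extremal coefficient.

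The following lemma shows that testing (1.1) and fitting (1.2) without constraints measure the same quantity.

**Lemma 2.1.** *For every copula $C$,*

$$\tfrac13\operatorname{def}(C)\le\inf_A\|C-C_A\|\le\|F-e^{-\ell}\|\le30\operatorname{def}(C),$$

*where the infimum runs over all positive functions $A$ on $\Delta_{d-1}$, and $C_A(\boldsymbol u)=0$ if some $u_j=0$.*

*Proof.* The first inequality holds because $\operatorname{def}(C_A)=0$, and the second because $\ell$ is homogeneous. For the third we may assume $\delta=\operatorname{def}(C)\le1/30$. Fix $x$ with $\ell(x)=1$, and put $f(t)=F(tx)$ and $\rho(t)=|f(t)-e^{-t}|$. Then $f(1)=e^{-1}$.

For $t\in[1,2]$, the choice $r=t$ gives $\rho(t)\le\delta$. For $t\in[\frac12,1]$, the choice $r=1/t$ gives $|f(t)^{1/t}-e^{-1}|\le\delta$. Here $f(t)^{1/t}\ge e^{-2}$, so $\rho(t)\le3\delta$. Finally, $r=2$ yields

$$\big|\rho(t)\{f(t)+e^{-t}\}-\rho(2t)\big|\le\delta .$$

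The factor in braces is at most $3/4$ for $t\ge1$, and at least $2e^{-1/2}-3\delta\ge1.1$ for $t\le1/2$. Induction over dyadic intervals gives $\rho\le4\delta$ on $[1,\infty)$ and $\rho\le10\delta$ on $(0,1]$. □

We will also use two elementary facts about homogeneous functions $\ell_1,\ell_2$ that are positive away from the origin:

$$\|\log(\ell_2/\ell_1)\|\le\varepsilon\ \Longrightarrow\ \|e^{-\ell_1}-e^{-\ell_2}\|\le\varepsilon, \tag{2.4}$$

$$\|e^{-\ell_1}-e^{-\ell_2}\|\le\varepsilon\le\tfrac1{10}\ \Longrightarrow\ |\ell_2-\ell_1|\le4\varepsilon\,\ell_1. \tag{2.5}$$

The first follows from $se^{-s}\le1$, and the second by evaluation at points where $\ell_1=1$.

## 3. Stability of the Pickands representation

Our main result bounds the distance in terms of the defect.

**Theorem 3.1.** *Let $C$ be a $d$-dimensional copula with $\operatorname{def}(C)\le\delta$, where $0<\delta\le1$. Then*

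$$\operatorname{dist}(C)\le K\sqrt{\delta\log(2\vartheta/\delta)}. \tag{3.1}$$

*In particular, $\operatorname{dist}(C)\le K\sqrt{\delta\log(2d/\delta)}$. If $d=2$, then $\operatorname{dist}(C)\le K\sqrt\delta$.*

Neither the square root nor the logarithm of the dimension can be avoided.

**Theorem 3.2.** *For all $d\ge2$ and $0<\delta\le1$ there is a $d$-dimensional copula $C\ge\Pi$ with*

$$\operatorname{def}(C)\le\delta\qquad\text{and}\qquad\operatorname{dist}(C)\ge c\min\{1,\sqrt{\delta\log d}\}.$$

Both theorems are proved in Section 5. The proof of (3.1) proceeds by duality. It suffices to show that $\ell$ nearly satisfies every linear inequality that holds for all functions (2.2). We encode the two sides of such an inequality as spectral measures of auxiliary max-stable vectors, and evaluate $F$ at these random vectors. The two sides can then be read off from third central moments.

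**Remark 3.3.**

a) Let $\omega_d(\delta)=\sup\{\operatorname{dist}(C):\operatorname{def}(C)\le\delta\}$, the supremum being over $d$-dimensional copulas. The two theorems show that $\omega_{d_n}(\delta_n)\to0$ if and only if $\delta_n\log d_n\to0$. They also give $\omega_2(\delta)\asymp\sqrt\delta$ and, for each fixed $\kappa>0$,

$$\omega_d(\delta)\asymp\min\{1,\sqrt{\delta\log d}\}\qquad\text{uniformly in }d\ge\delta^{-\kappa}.$$

In the remaining range the bounds differ by at most a factor $K\sqrt{\log(2/\delta)}$, and we have not determined whether this factor is needed. A logarithmic dependence on the dimension is familiar from approximately convex functions (see [Hyers and Ulam, 1952]), where the error is linear in $\delta$.

b) The bound (3.1) does not involve $d$, so it extends to processes with continuous margins on an arbitrary index set. Suppose that all finite-dimensional copulas have defect at most $\delta$ and satisfy $\vartheta\le\vartheta_0$. Then there is a single max-stable process whose finite-dimensional copulas are all within $K\sqrt{\delta\log(2\vartheta_0/\delta)}$ of the given ones. Indeed, the classes $\mathcal E_d$ are compact and closed under taking margins. Tychonoff's theorem therefore gives a consistent family of approximations, to which Kolmogorov's extension theorem applies.

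c) For the copula $C^{(m)}(\boldsymbol u)=C(\boldsymbol u^{1/m})^m$ of maxima of $m$ independent observations, the defect equals $\sup_{1\le r\le2}\|C^{(rm)}-C^{(m)}\|$. If block copulas change little with the block size, they are thus close to $\mathcal E_d$. No domain-of-attraction condition is required.

The loss of a square root can be seen in an explicit bivariate family, which will be used again in Section 4. Let

$$A_\tau(t)=\tfrac{15}{16}+\big(|t-\tfrac12|-\tfrac14\big)_+^2+\tau\,t(1-t).$$

Then $A_0$ and $2A_0-1$ are continuously differentiable Pickands dependence functions, whereas $A_\tau$ is not convex for $\tau>0$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. For a constant $a>0$ and $x_j=-\log u_j$, put $C_0=C_{A_0}$ and

$$C_\tau(\boldsymbol u)=C_0(\boldsymbol u)\,e^{-q_\tau(x)},\qquad q_\tau(x)=\tau\,\chi\Big(\frac{x_1+x_2}{a\tau}\Big)\frac{x_1x_2}{x_1+x_2}.$$

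**Lemma 3.4.** *There are absolute constants $a,\tau_0>0$ such that, for $0<\tau\le\tau_0$, the function $C_\tau$ is a copula with $C_\tau\ge\Pi$ and*

$$0\le\log\frac{C_\tau(\boldsymbol u)}{C_{A_\tau}(\boldsymbol u)}\le\frac{a\tau^2}2\,\mathbb I\{u_1u_2\ge e^{-2a\tau}\}. \tag{3.2}$$

*Moreover, $\operatorname{def}(C_\tau)\le K\tau^2$, $\operatorname{dist}(C_\tau)\ge c\tau$, and $C_\tau-C_0$ is Lipschitz with constant $K\tau$.*

*Proof.* We have $q_\tau(x)=a\tau^2q(x/(a\tau))$ with $q(x)=\chi(x_1+x_2)x_1x_2/(x_1+x_2)$. The first and second derivatives of $q$ are bounded by some constant $K_0$. For $a=16K_0$ and $\tau\le1/(4K_0)$ it follows that

$$(\tfrac12+\partial_1q_\tau)(\tfrac12+\partial_2q_\tau)-\partial_1\partial_2q_\tau\ge\tfrac1{16}-K_0/a=0 .$$

Hence $\exp\{-(x_1+x_2)/2-q_\tau(x)\}$ is a survival function. Its product with the survival function $C_{2A_0-1}(e^{-x/2})$ is $C_\tau(e^{-x})$. This product is again a survival function and has standard exponential margins, so $C_\tau$ is a copula.

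Inequality (3.2) is immediate from the definitions, and it bounds the defect by Lemma 2.1. It also gives $C_\tau\ge\Pi$, because $A_\tau\le1$ for $\tau\le1/8$.

Next, $A_\tau(\frac12)$ exceeds the mean of $A_\tau(\frac14)$ and $A_\tau(\frac34)$ by $\tau/16$. Thus $A_\tau$ is at distance at least $\tau/32$ from every convex function. By (2.5) and (3.2), $\operatorname{dist}(C_\tau)\ge\tau/128-a\tau^2/2$ for small $\tau$.

Finally, $q_\tau\le\tau x_2$ and $\partial_1C_0\le C_0/u_1\le e^{-x_2/2}$. Therefore $|\partial_1(C_\tau-C_0)|\le\tau x_2e^{-x_2/2}+K_0\tau\le K\tau$, and the same holds for $\partial_2$. □

We now return to the best approximation of [Berghaus et al., 2013]. Write $y^{\boldsymbol t}=(y^{1-t_1-\dots-t_{d-1}},y^{t_1},\dots,y^{t_{d-1}})$. For a weight function $h>0$ with $B_h=\int_0^1h(y)\log^2y\,dy<\infty$, they consider

$$M_h(C,A)=\int_{\Delta_{d-1}}\int_0^1\{\log C(y^{\boldsymbol t})-A(\boldsymbol t)\log y\}^2h(y)\,dy\,d\boldsymbol t$$

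and its unconstrained minimizer $A^*(\boldsymbol t)=B_h^{-1}\int_0^1\log C(y^{\boldsymbol t})\log(y)\,h(y)\,dy$.

**Corollary 3.5.** *Let $C\ge\Pi$ have defect at most $\delta\in(0,1]$, and assume $J_h=B_h^{-1}\int_0^1y^{-1}|\log y|\,h(y)\,dy<\infty$. Then some Pickands dependence function $A$ satisfies*

$$\|A^*-A\|\le KJ_h\sqrt{\delta\log(2d/\delta)}.$$

*The exponent $1/2$ of $\delta$ cannot be improved.*

*Proof.* Take $C_A\in\mathcal E_d$ from Theorem 3.1. Both $C(y^{\boldsymbol t})$ and $C_A(y^{\boldsymbol t})$ are at least $y$, so their logarithms differ by at most $\|C-C_A\|/y$. Integration gives the bound. For $C=C_\tau$, (3.2) gives $\|A^*-A_\tau\|\le J_ha\tau^2/2$, while $A_\tau$ is at distance at least $\tau/32$ from the convex functions. □

## 4. Consequences for tests of extreme-value dependence

Let $C_n$ be the empirical copula of $n$ independent observations with copula $C$, and consider the hypothesis $H_0:C\in\mathcal E_d$. Fix $\alpha\in(0,1)$ and let $r_n>0$ satisfy

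$$\mathbb P(\|C_n-C\|>r_n)\le\alpha\qquad\text{for every copula }C.$$

By the inequality of [Kiefer, 1961] for empirical distribution functions and the Lipschitz property of copulas, one may take $r_n=K_{d,\alpha}n^{-1/2}$.

**Corollary 4.1.** *Assume $r_n\le1/7$.*

a) *The test that rejects if $\operatorname{def}(C_n)>4r_n$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $\operatorname{dist}(C)>K\sqrt{r_n\log(2d/r_n)}$. For $d=2$ it suffices that $\operatorname{dist}(C)>K\sqrt{r_n}$.*

b) *The same test has power at most $\alpha$ against some copula $C\ge\Pi$ with $\operatorname{dist}(C)\ge c\min\{1,\sqrt{r_n\log d}\}$.*

c) *The test that rejects if $\operatorname{dist}(C_n)>r_n$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $\operatorname{dist}(C)>2r_n$.*

*Proof.* On the event $\|C_n-C\|\le r_n$ we have $|\operatorname{def}(C_n)-\operatorname{def}(C)|\le3r_n$ and $|\operatorname{dist}(C_n)-\operatorname{dist}(C)|\le r_n$. Apply Theorem 3.1 with $\delta=7r_n$ and Theorem 3.2 with $\delta=r_n$. □

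In fixed dimension, the first test thus has separation rate $n^{-1/4}$ up to a factor $\sqrt{\log n}$, and the second achieves $n^{-1/2}$. The second requires an optimization over genuine Pickands dependence functions, whose computational cost we do not study.

The loss is not caused by the conservative critical value. It also affects the statistics proposed in the literature. The tests of [Kojadinovic et al., 2011] are based on the processes

$$\mathbb D_{r,n}(\boldsymbol u)=\sqrt n\{C_n(\boldsymbol u^{1/r})^r-C_n(\boldsymbol u)\}.$$

The statistic of [Berghaus et al., 2013] is $T_n=n\min_AM_h(\tilde C_n,A)$, where $\tilde C_n=C_n\vee n^{-\gamma}$, $\gamma>1/2$, and the minimum is unconstrained.

**Theorem 4.2.** *Let $d=2$, and let the $n$th sample have the copula $C_{\tau_n}$ of Lemma 3.4, so that its distance from $\mathcal E_2$ is at least $c\tau_n$.*

a) *If $\tau_n=o(n^{-1/4})$, then for each fixed $r\ge1$ the process $\mathbb D_{r,n}$ has the same weak limit in $\ell^\infty([0,1]^2)$ as under $C_0\in\mathcal E_2$.*

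b) *Let $h$ be bounded with $\int_0^1h(y)y^{-\nu}dy<\infty$ for some $\nu>2$. If $\tau_n=o(n^{-1/5})$, then $T_n$ has the same weak limit as under $C_0$.*

**Remark 4.3.** The conditions on $h$ are among those under which the null limit of $T_n$ is derived in [Berghaus et al., 2013, Theorem 4.2]. Suppose that the critical values converge in probability to a continuity point of that limit. Then the limiting power in part b) equals the limiting rejection probability under $C_0$. In contrast, the test in Corollary 4.1 c) detects these alternatives as soon as $\sqrt n\,\tau_n\to\infty$. Theorem 4.2 makes no claim about tests that impose convexity, such as that of [Cormier et al., 2014].

## 5. Proofs

### 5.1. Proof of Theorem 3.1 in arbitrary dimension

Put $\eta=30\delta$, $G=1-F$ and $g(s)=1-e^{-s}$. By Lemma 2.1,

$$|G(x)-g(\ell(x))|\le\eta,\qquad |F(kx)-F(x)^k|\le(k+1)\eta\quad(k\in\mathbb N). \tag{5.1}$$

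Since $\operatorname{dist}(C)\le1$, we may assume that $\delta\log(2\vartheta/\delta)$ is below a small absolute constant. Then $L=\log(\vartheta/\eta)$ satisfies $L\ge1$ and $\eta L\le1/60$. Set

$$\lambda=\sqrt{\eta/L},\qquad\text{so that}\qquad\eta=\lambda^2L\le\lambda\le1 .$$

By (2.1), $G(x)$ is the probability of the event $\{\langle x,\boldsymbol X\rangle>1\}$, and the event belonging to $x\vee y$ is the union of those belonging to $x$ and $y$. Hence $G$ is nondecreasing and $G(x\vee y)\le G(x)+G(y)$.

All auxiliary random variables below are independent of $\boldsymbol X$. We write $m_3(W)=\mathbb E(W-\mathbb EW)^3$. The first lemma uses the self-bounding property of submodular functions (see [Boucheron et al., 2000] and [Vondrák, 2010]), in a form that tolerates the error in (5.1).

**Lemma 5.1.** *Let $Y_1,\dots,Y_N$ be independent random vectors in $[0,\infty)^d$. Put $W=G(\bigvee_iY_i)$, $m=\mathbb EW$ and $v_k=\sum_i\mathbb E\,g(\ell(Y_i))^k$. Then*

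$$\operatorname{Var}W\le v_2+2\eta,\qquad m_3(W)\le v_3+3mv_2+9\eta .$$

*If $\ell(Y_i)\le s$ for all $i$, then also $\operatorname{Var}W\le(s+\eta)m$.*

*Proof.* Let $\mathcal F_i=\sigma(Y_1,\dots,Y_i)$, $M_i=\mathbb E[W\mid\mathcal F_i]$ and $W^{(i)}=G(\bigvee_{j\ne i}Y_j)$. Given the $Y_j$, the difference $W-W^{(i)}$ is the probability that $i$ is the only index with $\langle Y_i,\boldsymbol X\rangle>1$. Therefore $0\le W-W^{(i)}\le G(Y_i)$ and $\sum_i(W-W^{(i)})\le W$.

With $D_i=\mathbb E[W-W^{(i)}\mid\mathcal F_i]$ and $g_i=g(\ell(Y_i))$ we obtain

$$0\le D_i\le1\wedge(g_i+\eta),\qquad\sum_i\mathbb ED_i\le m\le1,\qquad M_i-M_{i-1}=D_i-\mathbb E[D_i\mid\mathcal F_{i-1}].$$

The last identity holds because $W^{(i)}$ does not depend on $Y_i$. The first relation implies $D_i^k\le g_i^k+k\eta D_i$ for $k=2,3$. Both variance bounds now follow from $\operatorname{Var}W\le\sum_i\mathbb ED_i^2$.

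For the third moment, note that $M_i-M_{i-1}\le D_i$, that $0\le M_{i-1}\le1$, and that $g_i$ is independent of $M_{i-1}$. Hence

$$\begin{aligned}\mathbb E(M_i-m)^3-\mathbb E(M_{i-1}-m)^3&=\mathbb E(M_i-M_{i-1})^3+3\,\mathbb E[(M_i-M_{i-1})^2(M_{i-1}-m)]\\&\le\mathbb ED_i^3+3\,\mathbb E[D_i^2M_{i-1}]\\&\le\mathbb Eg_i^3+3m\,\mathbb Eg_i^2+9\eta\,\mathbb ED_i .\end{aligned}$$

Summation over $i$ completes the proof. □

The next lemma controls maxima of many small vectors. A union bound would add an error $\eta$ for each vector. We avoid this by doubling their number step by step.

**Lemma 5.2.** *Let $\xi_k$ be the maximum of $2^k$ independent, identically distributed vectors with values in $\{\ell=1\}$. If $(4k+1)\eta\le1/8$, then $\mathbb E\,G(\lambda2^{-k}\xi_k)\le34\lambda$.*

*Proof.* Put $u_j=\mathbb E\,G(2^{-j-4}\xi_j)$, so that $u_0\le1/16+\eta$. Let $s=2^{-j-5}$ and $p(z)=\mathbb P(s\langle\xi_j,z\rangle\le1)$. The vector $\xi_{j+1}$ is distributed as the maximum of two independent copies of $\xi_j$. Jensen's inequality therefore gives

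$$1-u_{j+1}=\mathbb E\,p(\boldsymbol X)^2\ge\{\mathbb EF(s\xi_j)\}^2=\mathbb EF(s\xi_j)^2-\operatorname{Var}G(s\xi_j).$$

By (5.1) and Lemma 5.1, the right-hand side is at least $1-u_j-3\eta-(s+\eta)$. Summation over $j<k$ yields $u_k\le1/8+(4k+1)\eta\le1/4$.

On the event $\ell(2^{-k-4}\xi_k)>1$ we have $G(2^{-k-4}\xi_k)\ge1-e^{-1}-\eta\ge1/2$. So this event has probability at most $1/2$. Outside it, $W=G(\lambda2^{-k}\xi_k)$ is at most $16\lambda+\eta\le17\lambda$.

Let $m=\mathbb EW$. Lemma 5.1 gives $\operatorname{Var}W\le2\lambda m$. If $m>34\lambda$, Chebyshev's inequality would give $1/2\le\mathbb P(W\le m/2)\le8\lambda/m<1/2$, a contradiction. □

Now let $\mu$ be a measure with positive masses $w_1,\dots,w_N$ at points $x^1,\dots,x^N$ of $\{\ell=1\}$. Write $|\mu|=\sum_iw_i$ and

$$\langle\mu,z\rangle=\sum_iw_i\langle x^i,z\rangle,\qquad V_\mu=1-\exp(-\lambda\langle\mu,\boldsymbol X\rangle),\qquad\kappa_3=\int_0^\infty g(s)^3s^{-2}\,ds .$$

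The key step recovers $|\mu|$ from the law of $V_\mu$. Its proof pairs $\boldsymbol X$ with an independent max-stable vector. For exactly max-stable laws, related pairings are studied in [Hashorva, 2018].

**Lemma 5.3.** *If $|\mu|\le1$, then*

$$\mathbb EV_\mu\le K\lambda L,\qquad\operatorname{Var}V_\mu\le K\lambda,\qquad\big|m_3(V_\mu)-\kappa_3\lambda|\mu|\big|\le K\lambda^2L .$$

*Proof.* Let $Z_1,\dots,Z_N$ be independent unit Fréchet variables. Put $s_i=\lambda w_iZ_i$, $\Xi=\bigvee_is_ix^i$ and $W=G(\Xi)$. Conditioning first on $\boldsymbol X$ and then on $\Xi$ gives

$$\mathbb E(1-V_\mu)^k=\mathbb P(k\langle\Xi,\boldsymbol X\rangle\le1)=\mathbb EF(k\Xi).$$

By (5.1), the first three moments of $V_\mu$ and $W$ differ by at most $K\eta=K\lambda^2L$. It therefore suffices to prove the assertions for $W$. Let $m=\mathbb EW$.

*The mean.* We may represent $\Xi$ as the maximum of the vectors $sx$ over the points $(s,x)$ of a Poisson process with intensity $\lambda s^{-2}ds\,\mu(dx)$. We split the points into three classes and use the subadditivity of $G$.

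- The points with $s>\lambda$ contribute at most
$$\int_\lambda^\infty(s\wedge1+\eta)\lambda s^{-2}ds=\lambda\log(1/\lambda)+\lambda+\eta\le3\lambda L .$$
- Let $0\le k<\log_2\vartheta$ be an integer, so that $(4k+1)\eta\le7L\eta\le1/8$. The number of points with $\lambda2^{-k-1}<s\le\lambda2^{-k}$ is Poisson with mean $|\mu|2^k$, and their marks $x$ are independent with law $\mu/|\mu|$. Divide them into groups of size $2^k$, completing the last group with independent marks. The expected number of groups is at most two, so by Lemma 5.2 these points contribute at most $68\lambda$. There are at most $3L$ such values of $k$.
- The remaining points have $s\le\lambda/\vartheta$. Since $\|x\|\le\ell(x)=1$, their maximum is dominated by $(\lambda/\vartheta)(1,\dots,1)$. They contribute at most $\lambda+\eta$.

Altogether, $m\le K\lambda L$.

*Upper bounds for the central moments.* The density of $s_i$ is at most $\lambda w_is^{-2}$. For $Y_i=s_ix^i$ we thus have $v_2\le2\lambda$ and $v_3\le\kappa_3\lambda|\mu|$. Lemma 5.1 gives $\operatorname{Var}W\le4\lambda$ and $m_3(W)\le\kappa_3\lambda|\mu|+K\lambda^2L$.

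*Lower bound for the third moment.* The variable $\max_is_i$ has density $\lambda|\mu|s^{-2}e^{-\lambda|\mu|/s}$. Hence $T=g(\max_is_i)$ satisfies

$$\mathbb ET^2\le2\lambda,\qquad\mathbb ET^3\ge\kappa_3\lambda|\mu|-\lambda^2\int_0^\infty g(s)^3s^{-3}ds,$$

and the last integral is finite. Moreover $W\ge0$ and $W\ge T-\eta$, which gives

$$(W-m)^3\ge(W-m)_+^3-m(W-m)^2\ge T^3-3(m+\eta)T^2-m(W-m)^2 .$$

Taking expectations yields $m_3(W)\ge\kappa_3\lambda|\mu|-K\lambda^2L$. □

We can now show that $\ell$ nearly satisfies all linear inequalities obeyed by the functions (2.2).

**Lemma 5.4.** *There is an absolute constant $K_1$ with the following property. If $\mu_1,\mu_2$ are finitely supported measures on $\{\ell=1\}$ with $\langle\mu_1,z\rangle\le\langle\mu_2,z\rangle$ for all $z\ge0$, then*

$$|\mu_2|\ge(1-\varepsilon)|\mu_1|,\qquad\text{where }\varepsilon=K_1\sqrt{\eta L}.$$

*Proof.* By scaling we may assume $0<|\mu_2|\le|\mu_1|=1$. Write $V_i=V_{\mu_i}$ and $b_i=\mathbb EV_i$. Then $0\le V_1\le V_2$ and $b_1\le b_2$. We claim that

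$$(V_1-b_1)^2(V_1-3b_2)\le(V_1-b_2)_+^3\le(V_2-b_2)_+^3\le(V_2-b_2)^2\,V_2 .$$

Only the first inequality needs an argument, and only when $V_1>3b_2$. In that case its left-hand side is at most $V_1^2(V_1-3b_2)$. This is at most $(V_1-b_2)^3$ by the inequality of arithmetic and geometric means.

Taking expectations, we get

$$m_3(V_1)\le m_3(V_2)+3b_2(\operatorname{Var}V_1+\operatorname{Var}V_2).$$

By Lemma 5.3, $\kappa_3\lambda(1-|\mu_2|)\le K\lambda^2L$. Since $\lambda L=\sqrt{\eta L}$, the assertion follows. □

*Completion of the proof of (3.1).* We may assume $\varepsilon\le1/2$. Take finitely many points $x^1,\dots,x^N$ of $\{\ell=1\}$, among them $e_1,\dots,e_d$. As $H$ ranges over the finite measures on $\Sigma$, the vectors $(\ell_H(x^i))_{i\le N}$ form a convex cone. This cone is closed, because $H(\Sigma)\le\sum_j\ell_H(e_j)$ and $\Sigma$ is compact.

Suppose that the cone does not meet the cube $[1-\varepsilon,1]^N$. Then some linear form, with coefficients $\gamma_1,\dots,\gamma_N$, is nonnegative on the cone and negative on the cube. Let $\mu_2$ and $\mu_1$ place the positive and negative parts of $\gamma_i$ at $x^i$. Nonnegativity on the cone gives $\langle\mu_1,z\rangle\le\langle\mu_2,z\rangle$ for all $z\ge0$. Negativity on the cube gives $|\mu_2|<(1-\varepsilon)|\mu_1|$. This contradicts Lemma 5.4.

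So for each such finite set there is a measure $H$, of mass at most $d$, with $1-\varepsilon\le\ell_H(x^i)\le1$ for all $i$. By weak compactness and homogeneity, a single measure $H$ satisfies

$$(1-\varepsilon)\,\ell\le\ell_H\le\ell\qquad\text{on }[0,\infty)^d .$$

Put $\ell'(x)=\ell_H\big(x_1/\ell_H(e_1),\dots,x_d/\ell_H(e_d)\big)$. This function is again of the form (2.2), and $\ell'(e_j)=1$, so it defines an extreme-value copula. It satisfies $(1-\varepsilon)\ell\le\ell'\le\ell/(1-\varepsilon)$. By (2.4) and (5.1), $\operatorname{dist}(C)\le\eta+2\varepsilon$, which proves (3.1). □

### 5.2. Proof of Theorem 3.1 for $d=2$

We keep the notation $\eta$, $G$, $g$ and may assume $4\sqrt\eta\le1/2$. The rectangle inequality for $C$ reads

$$G(s(x\vee y))+G(s(x\wedge y))\le G(sx)+G(sy).$$

Normalize $\ell(x\vee y)=1$, take $s=2\sqrt\eta$, and use (5.1) together with $v-v^2/2\le g(v)\le v$. By homogeneity we obtain, for all $x,y$,

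$$\ell(x\vee y)+\ell(x\wedge y)\le\ell(x)+\ell(y)+4\sqrt\eta\;\ell(x\vee y). \tag{5.2}$$

The function $A(t)=\ell(1-t,t)$ is continuous on $(0,1)$, because $\ell$ is monotone and homogeneous. It is continuous at the endpoints by (2.3), since the margins of $F$ are exponential. As $A(0)=A(1)=1$ and $A(t)\ge t\vee(1-t)$, its greatest convex minorant $\bar A$ is a Pickands dependence function.

Suppose $\bar A(t)<A(t)$. Then $t$ lies in an interval $(t_0,t_1)$ on which $\bar A$ is affine and at whose endpoints $\bar A=A$. Let $\Lambda$ be the linear form on $\mathbb R^2$ that extends this affine piece. Then $\Lambda\le\ell$ on the quadrant. The points

$$x=\Big(\frac{t(1-t_1)}{t_1},\,t\Big),\qquad y=\Big(1-t,\,\frac{(1-t)t_0}{1-t_0}\Big)$$

satisfy $x\vee y=(1-t,t)$, $\ell(x)=\Lambda(x)$ and $\ell(y)=\Lambda(y)$. By (5.2),

$$(1-4\sqrt\eta)A(t)\le\Lambda(x)+\Lambda(y)-\Lambda(x\wedge y)=\Lambda(x\vee y)=\bar A(t).$$

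Thus $(1-4\sqrt\eta)A\le\bar A\le A$ everywhere, and (2.4) gives $\operatorname{dist}(C)\le\eta+8\sqrt\eta$. □

### 5.3. Proof of Theorem 3.2

Adding an independent coordinate preserves $C\ge\Pi$, does not increase the defect, and does not decrease the distance. Lemma 3.4 therefore settles $d=2,3$, and we may assume $d=2N$ with $N\ge2$. Denote the coordinates by $(x_i,y_i)_{i\le N}$, and put

$$\beta=\frac{\log2}{2\log N}\in(0,\tfrac12],\qquad p=\frac1{1-\beta}\in(1,2],\qquad0<\tau\le\tfrac18 .$$

The construction combines a positive stable mixture, as in [Tawn, 1990], with common shocks, as in [Marshall and Olkin, 1967].

*The copula.* Let $S>0$ have Laplace transform $\mathbb Ee^{-tS}=\exp(-t^{1/p})$, and let

$$\psi_s(r)=\int_0^r\min(\tau ps\,v^{p-1},1)\,dv .$$

Take independent variables $T_1,T_2,T_3$ in $(0,\infty]$ with cumulative hazard functions $sr^p+\psi_s(r)$, $\psi_s(r)$ and $r-\psi_s(r)$. The pair $(T_1\wedge T_3,T_2\wedge T_3)$ has survival function $\exp\{-sx^p-\psi_s(x\wedge y)-x\vee y\}$. Consequently

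$$\Phi(x,y)=\mathbb E\exp\Big[-\sum_{i=1}^N\{Sx_i^p+\psi_S(x_i\wedge y_i)+x_i\vee y_i\}\Big]$$

is a survival function, with margins $e^{-2x_i}$ and $e^{-y_i}$. The substitution $u_{2i-1}=e^{-2x_i}$, $u_{2i}=e^{-y_i}$ turns $\Phi$ into a copula $C$. Since $\psi_s(r)\le r$ and $(\sum_ix_i^p)^{1/p}\le\sum_ix_i$, we have $C\ge\Pi$.

*The defect.* We compare $\Phi$ with $e^{-\ell_\tau}$ for the homogeneous function

$$\ell_\tau(x,y)=\Big\{\sum_ix_i^p+\tau\sum_i(x_i\wedge y_i)^p\Big\}^{1/p}+\sum_ix_i\vee y_i .$$

The function $e^{-\ell_\tau}$ is obtained from $\Phi$ by replacing $\psi_S(r)$ with $\tau Sr^p$. The two coincide if $x=0$. Otherwise put $\rho=(\sum_ix_i^p)^{1/p}$ and $s_0=\rho^{1-p}/(2\tau)$. If $S\le s_0$, then $\psi_S(r)=\tau Sr^p$ for all $r\le\rho$. In any case the replacement changes the exponent by at most $\tau S\rho^p$. Therefore

$$0\le\Phi-e^{-\ell_\tau}\le\tau\,\mathbb E\big[S\rho^pe^{-S\rho^p}\,\mathbb I\{S>s_0\}\big]. \tag{5.3}$$

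We need a tail bound for $S$. Let $s\ge2$ and $t=s^{-1/p}\le2^{-1/2}$. The variable $e^{-S/s}$ has mean $e^{-t}\ge e^{-1}+1/8$ and variance

$$\exp(-2^{1-\beta}t)-\exp(-2t)\le1.4\,\beta t .$$

Chebyshev's inequality gives $\mathbb P(S>s)\le100\,\beta s^{-1/p}$.

Suppose first that $s_0\ge2$, and put $v_0=s_0\rho^p=\rho/(2\tau)$. Then $s_0^{-1/p}=2\tau v_0^\beta$, so the right-hand side of (5.3) is at most

$$200\,\beta\tau^2\,v_0^\beta\sup_{v\ge v_0}ve^{-v}\le200\,\beta\tau^2 .$$

If $s_0<2$, then $1/\rho<(4\tau)^{1/\beta-1}\le16\tau2^{-1/\beta}\le16\tau\beta$. Dropping the indicator bounds (5.3) by $\tau\rho e^{-\rho}\le\tau/\rho\le16\beta\tau^2$. With Lemma 2.1 we conclude that

$$\|\Phi-e^{-\ell_\tau}\|\le200\,\beta\tau^2,\qquad\operatorname{def}(C)\le600\,\beta\tau^2. \tag{5.4}$$

*The distance.* Let $e_i$ and $f_i$ be the unit vectors of the coordinates $x_i$ and $y_i$. Take independent random vectors $P_i$, uniform on $\{e_i,f_i\}$, and $Q_i$, uniform on $\{0,e_i+f_i\}$. Every function $\ell'$ of the form (2.2) satisfies

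$$\mathbb E\,\ell'\Big(\bigvee_iP_i\Big)-\mathbb E\,\ell'\Big(\bigvee_iQ_i\Big)\le\frac12\sum_i\{\ell'(e_i)+\ell'(f_i)-\ell'(e_i+f_i)\}. \tag{5.5}$$

It suffices to check this for $\ell'=\langle\cdot,z\rangle$. Replace $P_i$ by $Q_i$ one index at a time. Let $z',z''$ be the coordinates of $z$ in the $i$th pair, and let $t\ge0$ be the maximum contributed by the other pairs. Given $t$, the $i$th replacement lowers the expectation by

$$\tfrac12(t\vee z'+t\vee z''-t-t\vee z'\vee z'')=\tfrac12(z'\wedge z''-t)_+\le\tfrac12\,z'\wedge z'' .$$

The last expression is the $i$th term on the right of (5.5).

We now evaluate (5.5) at $\ell_\tau$. Let $B$ be binomial with parameters $N$ and $1/2$, and let $\tau'=(1+\tau)^{1/p}-1\ge\tau/3$. The left-hand side equals $N/2-\tau'\,\mathbb EB^{1-\beta}$, and the right-hand side equals $(1-\tau')N/2$. So $\ell_\tau$ violates (5.5) by $\tau'\,\mathbb E(B-B^{1-\beta})$.

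With probability at least $1/4$ we have $B\ge\max(2,N/2)\ge\sqrt N$, and then $B^{-\beta}\le2^{-1/4}$. The violation is therefore at least $c\tau N$. On the other hand, the absolute values of all terms in (5.5), evaluated at $\ell_\tau$, add up to at most $6N$. Hence every $\ell'$ of the form (2.2) satisfies $\sup|\ell'/\ell_\tau-1|\ge c\tau$.

In the coordinates $(x,y)$, every extreme-value copula equals $e^{-\ell'}$ for such an $\ell'$. By (2.5) and (5.4),

$$\operatorname{dist}(C)\ge c\tau-200\beta\tau^2\ge c\tau/2$$

for all $\tau$ up to an absolute constant $\tau_1$. The choice $\tau=\min\{\tau_1,\sqrt{\delta/(600\beta)}\}$ proves the theorem, because $1/\beta\ge c\log d$. □

### 5.4. Proof of Theorem 4.2

Write $\tau=\tau_n$. We first show that, for every sequence $\tau_n\to0$, including $\tau_n\equiv0$,

$$\sqrt n(C_n-C_\tau)\rightsquigarrow\mathbb G\qquad\text{in }\ell^\infty([0,1]^2), \tag{5.6}$$

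where $\mathbb G$ does not depend on the sequence. We follow the proof of Proposition 3.1 in [Segers, 2012].

Transform the sample to uniform margins. Let $\alpha_n$ be its empirical process, $\alpha_{n1},\alpha_{n2}$ the marginal processes, and $R_n(\boldsymbol u)=(R_{n1}(u_1),R_{n2}(u_2))$ the pair of marginal empirical quantile functions. Lower orthants form a VC class, and $C_\tau\to C_0$ uniformly. Hence $\alpha_n$ converges weakly to the continuous $C_0$-Brownian bridge $\mathbb B$ (see [van der Vaart and Wellner, 1996, Section 2.8.3]). Moreover, $\sqrt n(R_{nj}-\mathrm{id})=-\alpha_{nj}+o_P(1)$ uniformly. Uniformly in $\boldsymbol u$,

$$\sqrt n(C_n-C_\tau)(\boldsymbol u)=\alpha_n(R_n(\boldsymbol u))+\sqrt n\{C_\tau(R_n(\boldsymbol u))-C_\tau(\boldsymbol u)\}+O(n^{-1/2}).$$

By the Lipschitz bound in Lemma 3.4, replacing $C_\tau$ by $C_0$ inside the braces causes an error $O_P(\tau)$.

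The derivative $\partial_jC_0$ is bounded, and it is continuous where $0<u_j<1$, because $A_0$ is continuously differentiable. Also, $\alpha_{nj}$ is asymptotically equicontinuous and vanishes at $0$ and $1$. The mean value theorem therefore shows that the right-hand side equals

$$\alpha_n(\boldsymbol u)-\sum_{j=1}^2\partial_jC_0(\boldsymbol u)\,\alpha_{nj}(u_j)+o_P(1),$$

uniformly in $\boldsymbol u$. This proves (5.6).

*Part a).* By (3.2),

$$\sqrt n\,\sup_{\boldsymbol u}|C_\tau(\boldsymbol u^{1/r})^r-C_\tau(\boldsymbol u)|\le(r+1)a\sqrt n\,\tau^2/2\to0 .$$

Since $v\mapsto v^r$ is continuously differentiable on $[0,1]$, (5.6) shows that $\mathbb D_{r,n}$ converges weakly to $rC_0(\boldsymbol u^{1/r})^{r-1}\mathbb G(\boldsymbol u^{1/r})-\mathbb G(\boldsymbol u)$.

*Part b).* Evaluate all functions at $y^{t}$ and regard them as elements of $L^2(h(y)\,dy\,dt)$, with norm $\|\cdot\|_h$. Let $\mathcal P$ be the projection onto the orthogonal complement of the functions $A(t)\log y$. Then $T_n=\|\mathcal P(\sqrt n\log\tilde C_n)\|_h^2$ and $\mathcal P\log C_{A_\tau}=0$. By (3.2),

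$$n\,\|\log(C_\tau/C_{A_\tau})\|_h^2\le n\,(a\tau^2/2)^2\,2a\tau\,\|h\|=O(n\tau^5)\to0 .$$

It remains to study $\sqrt n\log(\tilde C_n/C_\tau)$. Choose $b\in(1/\nu,1/2)$ and recall that $C_\tau(y^t)\ge y$.

On $\{y<n^{-b}\}$ we have $|\log(\tilde C_n/C_\tau)|\le\gamma\log n+\log(1/y)$. This region contributes $O(n^{1-b\nu}\log^2n)=o(1)$ to the squared norm.

On $\{y\ge n^{-b}\}$, (5.6) gives $\tilde C_n/C_\tau=1+O_P(n^{b-1/2})$ uniformly. Hence, on this region,

$$\sqrt n\log(\tilde C_n/C_\tau)=\{1+o_P(1)\}\,\sqrt n(\tilde C_n-C_\tau)/C_\tau .$$

Since $\int_0^1h(y)y^{-2}dy<\infty$, dominated convergence gives $\mathbb I\{y\ge n^{-b}\}/C_\tau\to1/C_0$ in $\|\cdot\|_h$. Also $\sqrt n\|\tilde C_n-C_n\|\to0$. Together with (5.6) this yields $T_n\rightsquigarrow\|\mathcal P(\mathbb G/C_0)\|_h^2$. The same argument applies to $\tau_n\equiv0$, so the two limits agree. □

## References

[Baxter and Rachev, 1991] Baxter, L. A. and Rachev, S. T. (1991). The stability of a characterization of the bivariate Marshall–Olkin distribution. *J. Math. Anal. Appl.*, 160:563–571.

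[Beirlant et al., 2004] Beirlant, J., Goegebeur, Y., Teugels, J., and Segers, J. (2004). *Statistics of Extremes*. Wiley, Chichester.

[Berghaus et al., 2013] Berghaus, B., Bücher, A., and Dette, H. (2013). Minimum distance estimators of the Pickands dependence function and related tests of multivariate extreme-value dependence. *Journal de la Société Française de Statistique*, 154(1).

[Boucheron et al., 2000] Boucheron, S., Lugosi, G., and Massart, P. (2000). A sharp concentration inequality with applications. *Random Structures Algorithms*, 16:277–292.

[Bücher et al., 2011] Bücher, A., Dette, H., and Volgushev, S. (2011). New estimators of the Pickands dependence function and a test for extreme-value dependence. *Ann. Statist.*, 39:1963–2006.

[Bücher and Kojadinovic, 2014] Bücher, A. and Kojadinovic, I. (2014). An overview of nonparametric tests of extreme-value dependence and of some related statistical procedures. arXiv:1410.6784.

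[Cormier et al., 2014] Cormier, E., Genest, C., and Nešlehová, J. G. (2014). Using B-splines for nonparametric inference on bivariate extreme-value copulas. *Extremes*, 17:633–659.

[de Haan, 1978] de Haan, L. (1978). A characterization of multidimensional extreme-value distributions. *Sankhyā Ser. A*, 40:85–88.

[de Haan and Resnick, 1977] de Haan, L. and Resnick, S. I. (1977). Limit theory for multivariate sample extremes. *Z. Wahrsch. Verw. Gebiete*, 40:317–337.

[Fils-Villetard et al., 2008] Fils-Villetard, A., Guillou, A., and Segers, J. (2008). Projection estimators of Pickands dependence functions. *Canad. J. Statist.*, 36:369–382.

[Gudendorf and Segers, 2012] Gudendorf, G. and Segers, J. (2012). Nonparametric estimation of multivariate extreme-value copulas. *J. Statist. Plann. Inference*, 142:3073–3085.

[Hashorva, 2018] Hashorva, E. (2018). Domination of sample maxima and related extremal dependence measures. arXiv:1802.06291.

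[Hashorva, 2025] Hashorva, E. (2025). Kolmogorov and Wasserstein distances between max-stable distributions. arXiv:2510.18094.

[Hyers and Ulam, 1952] Hyers, D. H. and Ulam, S. M. (1952). Approximately convex functions. *Proc. Amer. Math. Soc.*, 3:821–828.

[Kiefer, 1961] Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.*, 11:649–660.

[Kojadinovic et al., 2011] Kojadinovic, I., Segers, J., and Yan, J. (2011). Large-sample tests of extreme-value dependence for multivariate copulas. *Canad. J. Statist.*, 39:703–720.

[Kojadinovic and Yan, 2010] Kojadinovic, I. and Yan, J. (2010). Nonparametric rank-based tests of bivariate extreme-value dependence. *J. Multivariate Anal.*, 101:2234–2249.

[Marshall and Olkin, 1967] Marshall, A. W. and Olkin, I. (1967). A multivariate exponential distribution. *J. Amer. Statist. Assoc.*, 62:30–44.

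[Molchanov, 2008] Molchanov, I. (2008). Convex geometry of max-stable distributions. *Extremes*, 11:235–259.

[Pickands, 1981] Pickands, J. (1981). Multivariate extreme value distributions. *Bull. Inst. Internat. Statist.*, 49:859–878.

[Rachev, 1991] Rachev, S. T. (1991). *Probability Metrics and the Stability of Stochastic Models*. Wiley, Chichester.

[Ressel, 2013] Ressel, P. (2013). Homogeneous distributions, and a spectral representation of classical mean values and stable tail dependence functions. *J. Multivariate Anal.*, 117:246–256.

[Segers, 2012] Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli*, 18:764–782.

[Tawn, 1990] Tawn, J. (1990). Modelling multivariate extreme value distributions. *Biometrika*, 77:245–253.

[van der Vaart and Wellner, 1996] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

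[Vondrák, 2010] Vondrák, J. (2010). A note on concentration of submodular functions. arXiv:1005.2791.
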